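# Data-driven distributionally robust MPC for fleets of plants: how small can the ambiguity set be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributionally robust Model Predictive Control when each of $N$ recorded trajectories comes from a different linear plant. The plants are drawn from a fleet whose multi-step dynamics lie within distance $\gamma$ of a nominal model. We ask for the smallest Wasserstein radius that captures the trajectory distribution of the fleet at every decision in the unit ball, using experiments in the same ball. The state dimension and the horizon are fixed, while the decision dimension $d$ is large. For bounded disturbances of size comparable to $\gamma$ and $d^7\le N\le e^d$, the optimal radius has order $\gamma\log(ed/\log N)/\log N$ if the inputs are chosen in advance, and order $\gamma/\log N$ if they may depend on earlier trajectories. For nondegenerate Gaussian disturbances of comparable size and $N\ge d^7$ polynomial in $d$, the gap is wider. No preplanned experiment brings the radius below a constant multiple of $\gamma$, whereas a sequential experiment attains order $\gamma N^{-c}$, with $c>0$ independent of $d$. The results concern the amount of data, not the computational cost.

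## I. Introduction

Distributionally robust Model Predictive Control (DRMPC) optimizes against all distributions in an ambiguity set, often a Wasserstein ball [2]. The radius determines both whether the guarantees hold and how conservative the controller is.

Micheli, Summers and Lygeros [1] account for model error by centering the ball on residual-based predictions. Their radius contains the model error bound times the average distance from the decision to the recorded inputs. Related constructions cover feedback policies [3], subspace predictors [4] and general regression models [5]. These works assume that one system generates all the data, so better identification shrinks the model term.

One motivation given in [1] is production variability. If every trajectory comes from a different unit, no single model is correct and the model term does not vanish. Robust data-driven feedback design for such fleets is studied in [6]. Statistically, a fleet is a random coefficient regression, for which estimation and prediction have been analyzed in fixed dimension [7]–[10]. Local averaging [11] gives rates that remain of constant order for $N\le e^d$. To our knowledge, no existing result says whether the non-vanishing term is necessary, or whether a better experiment can remove it.

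In this work we answer both questions, for fixed state dimension and horizon and for decisions and experiments in the unit ball. With disturbances of size comparable to $\gamma$, the optimal radii are as follows.

| Disturbance and sample size | Inputs chosen in advance | Inputs chosen sequentially |
|---|---|---|
| Bounded, $d^7\le N\le e^d$ | $\Theta\big(\gamma\frac{\log(ed/\log N)}{\log N}\big)$ | $\Theta\big(\frac{\gamma}{\log N}\big)$ |
| Nondegenerate Gaussian, $d^7\le N\le d^b$, $b$ fixed | at least $c_b\gamma$ | at most $C\gamma N^{-c}$ |

Thus the worst-case model term of [1] has the optimal order for preplanned experiments of polynomial size, but not for sequential ones. The main step is an algorithm that learns the moments of a bounded random vector, up to order $k$ and in all directions, from $\mathrm{poly}(d)\,2^{O(k)}$ measurements at accuracy $2^{-O(k)}$.

Several ingredients are borrowed. The link between $k$ moments and Wasserstein accuracy $1/k$ appears in [12]. The lower bounds use moment matching [13] and hidden directions [14]. Building tensor representations one degree at a time appears in [15], [16] for mixtures with few components and in [17] for quantum states. Here the fleet is arbitrary, and each plant is probed in one direction only. The determinant potential is standard in kernel bandits [18]. A related computational advantage of queries over random samples is shown in [19].

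*Outline:* Section II defines the optimal radius. Section III bounds it for bounded disturbances, Section IV treats Gaussian disturbances, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm and $\|\cdot\|_F$ the Frobenius norm. We write $\delta_x$ for a point mass, $d_W$ for the 1-Wasserstein distance, TV for total variation distance, $\mathbf e_i$ for coordinate vectors, and $\ell:=\log N$. The positive constants $c,C$ may change between occurrences. Unless stated otherwise they depend only on $n,T,\alpha$, and $N$ exceeds such a constant.

## II. Problem formulation

A plant $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, has the $T$-step form
$$y=Lz+\xi .$$
Here $y=(x_1,\dots,x_T)\in\mathbb R^p$ and $z=(x_0,u_0,\dots,u_{T-1})\in\mathbb R^d$, so $p=nT$ and $d=n+mT$. A *fleet* is a joint distribution of $(L,\xi)$, whose two components may be dependent. Let $\mathbb P_{y|z}$ be the law of $Lz+\xi$, and let $\mathcal Z$ be the unit ball of $\mathbb R^d$.

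**Assumption 1.** For known $\hat L$ and $\gamma>0$, we have $\|L-\hat L\|\le\gamma$ almost surely.

In experiment $i$ we choose $z^i\in\mathcal Z$ and observe $y^i=L^iz^i+\xi^i$, where $(L^i,\xi^i)$ is a fresh independent draw from the fleet. In a *batch* design all inputs are chosen, possibly at random, before any observation. In a *sequential* design $z^i$ may depend on earlier trajectories.

### A. The residual-based ambiguity set

The center in [1] is the empirical law of $\hat Lz+\hat\xi^i$, where $\hat\xi^i:=y^i-\hat Lz^i$. Since
$$(\hat Lz+\hat\xi^i)-(L^iz+\xi^i)=(\hat L-L^i)(z-z^i),$$
the proof of [1, Lemma 5] applies to fleets. The center is within
$$\frac\gamma N\sum_{i=1}^N\|z-z^i\| \tag{1}$$
of the empirical law of $N$ independent draws from $\mathbb P_{y|z}$. For every design, the maximum of (1) over $\mathcal Z$ lies in $[\gamma,2\gamma]$.

### B. The optimal radius

**Definition 2.** Fix $\alpha\in(0,1/4]$ and a class of fleets. A design and data-dependent centers $\hat{\mathbb Q}(z)$ *attain* the radius $\varepsilon$ if, for every fleet in the class,
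$$\mathbb P\Big\{d_W\big(\hat{\mathbb Q}(z),\mathbb P_{y|z}\big)\le\varepsilon\ \text{ for all }z\in\mathcal Z\Big\}\ge1-\alpha. \tag{2}$$
The infima of the radii attained by batch and sequential designs are $\varepsilon_{\rm bat}$ and $\varepsilon_{\rm seq}$.

Suppose these balls are used in the finite-horizon problem of [1]. On the event in (2), every feasible decision in $\mathcal Z$ satisfies the Conditional Value-at-Risk constraint for the fleet, and its worst-case cost bounds its expected cost.

The class in Section III is given by Assumption 1 and the following condition.

**Assumption 3.** For a known $\sigma$, we have $\|\xi\|\le\sigma$ almost surely. Moreover, $1\le\sigma/\gamma\le N^{1/(2p+4)}$ and $N\le e^d$.

In all proofs we rescale so that $\gamma=1$. We put $\Delta:=L-\hat L$ and estimate the law $R_z$ of the residual $\xi+\Delta z$. Translation by $\hat Lz$ then gives the center.

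## III. Main results/Finite sample guarantees

Our centers are built from residuals with signed weights, which we control after smoothing. Fix a Schwartz probability density $J$ on $\mathbb R^p$ whose Fourier transform is supported in the unit ball, and let $J_\Omega(x):=\Omega^pJ(\Omega x)$. Let $\mathcal F_\Omega$ consist of the functions $f_0*J_\Omega$, where $f_0$ is 1-Lipschitz and vanishes outside the ball of radius $4\sigma$. For a finite signed measure $S$, put $|S|_\Omega:=\sup_{f\in\mathcal F_\Omega}|\int f\,dS|$.

**Lemma 4.** Let $\Omega>0$.

(i) Every derivative of order $j\ge1$ of $f\in\mathcal F_\Omega$ along unit vectors is bounded by $\Omega^{j-1}$.

(ii) If $(W_i,X_i)$ are i.i.d. with $\mathbb EW_i^2\le1$, then $S=\frac1M\sum_{i\le M}W_i\delta_{X_i}$ satisfies $\mathbb E|S-\mathbb ES|_\Omega^2\le C\sigma^{p+2}\Omega^p/M$.

(iii) From any $S$ one can construct a finitely supported probability measure $Q$ such that $d_W(Q,R)\le2|S-R|_\Omega+C/\Omega$ for every probability measure $R$ on the ball of radius $2\sigma$.

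*Proof.* Part (i) is Bernstein's inequality for band-limited functions, applied to the first derivatives of $f$, which are bounded by 1. Part (ii) follows from Cauchy–Schwarz in $L^2(\mathbb R^p)$, since $\|f_0\|_{L^2}^2\le C\sigma^{p+2}$ and $\|J_\Omega\|_{L^2}^2=C\Omega^p$.

For (iii), minimize $|S-Q|_\Omega$ over probability measures on a finite $1/\Omega$-net of the ball. Rounding $R$ to the net shows that $|Q-R|_\Omega\le2|S-R|_\Omega+1/\Omega$. A 1-Lipschitz function vanishing at 0 can be clipped at $\pm(4\sigma-\|x\|)_+$ without changing it on the ball. Convolution with $J_\Omega$ then changes it by at most $C/\Omega$. Kantorovich duality gives the claim. ∎

### A. Inputs chosen in advance

**Theorem 5.** Under Assumptions 1 and 3,
$$\varepsilon_{\rm bat}\le C\gamma\min\Big\{1,\frac{\log(ed/\ell)}{\ell}\Big\}.$$

*Proof.* Draw the inputs independently from $\mathcal N(0,I/(9d))$, replacing by zero any that fall outside $\mathcal Z$. By the chi-square Chernoff bound, a replacement occurs with probability at most $Ne^{-2d}\le1/N$. We may therefore analyze unmodified Gaussian inputs.

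Let $1\le k\le d$. Let $H_j$ be the orthonormal Hermite polynomials of degree at most $k$ for the input law, and define
$$K(z,z'):=\sum_jH_j(z)H_j(z'),\qquad S_z:=\frac1N\sum_{i=1}^NK(z,z^i)\,\delta_{\hat\xi^i}.$$
Mehler's formula gives, for $0<\rho<1$,
$$K(z,z)\le\rho^{-k}(1-\rho^2)^{-d/2}\exp\Big(\frac{9d\rho\|z\|^2}{1+\rho}\Big).$$
Take $\rho=k/(2d)$. Then both $\sup_{\mathcal Z}K(z,z)$ and the number $\binom{d+k}k$ of polynomials are at most $(C_1d/k)^k$, for an absolute constant $C_1\ge e$.

To bound the bias, fix $f\in\mathcal F_\Omega$ and condition on $(\Delta,\xi)$. The kernel reproduces the degree-$k$ Taylor polynomial of $z'\mapsto f(\xi+\Delta z')$ at zero. By Lemma 4(i), the remainder is at most $\Omega^k\|\Delta z'\|^{k+1}/(k+1)!$. Since $\Delta$ has norm at most 1 and rank at most $p$, a Gaussian input satisfies $\mathbb E\|\Delta z'\|^{2k+2}\le(Ck/d)^{k+1}$. Cauchy–Schwarz yields
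$$|\mathbb ES_z-R_z|_\Omega\le\frac{\Omega^k}{(k+1)!}\Big(1+\Big(\frac{C_1d}k\Big)^{k/2}\Big(\frac{Ck}d\Big)^{(k+1)/2}\Big)\le\Big(\frac{C\Omega}k\Big)^k .$$
This is at most $e^{-k}$ for $\Omega=ck$ with $c$ small.

For the fluctuation, write $S_z=\sum_jH_j(z)S^{(j)}$ with $S^{(j)}=\frac1N\sum_iH_j(z^i)\delta_{\hat\xi^i}$. Cauchy–Schwarz over $j$ and Lemma 4(ii) give
$$\mathbb E\sup_{z\in\mathcal Z}|S_z-\mathbb ES_z|_\Omega\le C(C_1d/k)^k\sigma^{1+p/2}\Omega^{p/2}N^{-1/2}. \tag{3}$$
Choose $k=\lfloor c_1\ell/\log(ed/\ell)\rfloor$ with $c_1$ small. If $k\ge1$, then
$$k\log(C_1d/k)\le c_1\ell\,\big(2+\log(C_1/c_1)\big)\le\ell/8 .$$
Since $\sigma^{1+p/2}\le N^{1/4}$, the bound (3) is at most $C\ell^{p/2}N^{-1/8}\le C/\ell$. Markov's inequality and Lemma 4(iii) give the radius $C/k$.

If $k=0$, use $K=1$ and $\Omega=1$. The bias is at most 2, and the same steps give the radius $C$. ∎

### B. Inputs chosen sequentially

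The factor $(d/k)^k$ arises because a batch design must prepare for all polynomials of degree $k$. A given fleet makes only a few of them relevant, and these can be found one degree at a time.

Let $\theta\in\mathbb R^d$ be any random vector with $\|\theta\|\le1$. For a tuple $u\in\mathcal Z^j$, put $\phi_u:=\prod_{l=1}^j\theta^\top u_l$. For a list $\mathcal U$ of tuples, coefficients $a\in\mathbb R^{\mathcal U}$ and $\eta\in(0,1)$, define
$$r_{\mathcal U}(\phi,a):=\Big(\mathbb E\Big[\phi-\sum_{s\in\mathcal U}a_s\phi_s\Big]^2+\eta^2\|a\|^2\Big)^{1/2}.$$
This quantity is 1-Lipschitz in $\phi\in L^2$.

**Lemma 6.** Let $k\ge1$, $\Lambda:=2^{k+2}$, $M_*:=3(d+1)/\eta^2$ and $\zeta:=\eta^2/(2M_*\Lambda^2)$. Suppose that the numbers $\mathbb E[\phi_u\phi_{u'}]$ can be queried with error at most $\zeta$. Then $kM_*^2$ sequential queries suffice to find, for each $j\le k$, a list $\mathcal U_j$ of at most $3/\eta^2$ tuples in $\mathcal Z^j$ and coefficients $a(u)$ such that
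$$r_{\mathcal U_j}(\phi_u,a(u))\le\eta_j:=(2^{j+2}-3)\eta\qquad\text{for all }u\in\mathcal Z^j. \tag{4}$$

*Proof.* We first bound the length of a list. Suppose that each tuple $s\in\mathcal Z^j$ satisfies $\min_ar_{\mathcal U}(\phi_s,a)>\eta$ when it is appended to the current list $\mathcal U$. Let $G$ be the Gram matrix of the functions in the list. By the Schur complement formula, appending $s$ multiplies $\det(I+\eta^{-2}G)$ by
$$1+\eta^{-2}\min_ar_{\mathcal U}(\phi_s,a)^2>2 .$$
On the other hand, $G=U^\top PU$, where $U$ has the columns $s_1\otimes\dots\otimes s_j$, of norm at most 1, and $P=\mathbb E[\theta^{\otimes j}(\theta^{\otimes j})^\top]$ has trace at most 1. The singular values of $P^{1/2}U$ sum to at most $\|P^{1/2}\|_F\|U\|_F\le\sqrt{|\mathcal U|}$. Since $\log(1+x^2)\le x$ for $x\ge0$,
$$|\mathcal U|\log2\le\log\det(I+\eta^{-2}G)\le\sqrt{|\mathcal U|}/\eta .$$
Hence $|\mathcal U|\le3/\eta^2$.

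We now construct the lists. For $j=0$, take the empty tuple with coefficient 1. Suppose (4) holds for some $j<k$. For $(u,v)\in\mathcal Z^j\times\mathcal Z$, define the surrogate
$$\psi_{u,v}:=(\theta^\top v)\sum_{s\in\mathcal U_j}a_s(u)\phi_s=\sum_{s\in\mathcal U_j}\sum_{i=1}^da_s(u)\,v_i\,\phi_{(s,\mathbf e_i)} .$$
By (4), $\|\psi_{u,v}-\phi_{(u,v)}\|_{L^2}\le\eta_j$, and the coefficient vector of $\psi_{u,v}$ has norm at most $\Lambda$.

Start from an empty list $\mathcal U$. As it grows, query all inner products among the functions $\phi_{(s,\mathbf e_i)}$ and those in $\mathcal U$. There are at most $M_*$ such functions. The answers therefore determine $r_{\mathcal U}(\psi_{u,v},a)^2$ to within $2\Lambda^2M_*\zeta=\eta^2$, simultaneously for all $u,v$ and $\|a\|\le\Lambda$. This gives an estimate $\hat r(u,v,a)$ of $r_{\mathcal U}(\psi_{u,v},a)$ with error at most $\eta$.

As long as some $(u,v)$ satisfies
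$$\min_{\|a\|\le\Lambda}\hat r(u,v,a)>\eta_j+2\eta, \tag{5}$$
append that tuple to $\mathcal U$. Such a tuple has $\min_ar_{\mathcal U}(\psi_{u,v},a)>\eta_j+\eta$. Otherwise the minimizer would have norm at most $\eta_j/\eta+1\le\Lambda$ and would contradict (5). Thus $\min_ar_{\mathcal U}(\phi_{(u,v)},a)>\eta$, and the length bound applies.

When the procedure stops, set $\mathcal U_{j+1}=\mathcal U$ and let $a(u,v)$ be the minimizer in (5). Then $r_{\mathcal U}(\phi_{(u,v)},a(u,v))\le2\eta_j+3\eta=\eta_{j+1}$. ∎

The surrogate only proposes a tuple, which is then measured directly. For this reason the error grows by a constant factor per degree, with no factor depending on $d$. We next turn the lists into weights.

**Lemma 7.** Let Assumption 1 hold with $\gamma=1$. Let $k\ge1$ and $\eta\in(0,1)$, and suppose that $\mathbb E\|\xi+\Delta z\|^{4k}\le V$ on $\mathcal Z$ for a known $V\ge1$. A sequential experiment with at most $C^kd^6V\eta^{-16}$ plants returns

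- a set $\mathcal X\subset\mathcal Z$ of at most $C^k/\eta^2$ inputs;
- for each $z\in\mathcal Z$, a signed measure $\mu_z$ on $\mathcal X$ with mass 1 and total variation at most $C^k/\eta$.

With probability at least $1-\alpha/2$, they satisfy
$$\Big|\int\mathbb Ef(\xi'+\Delta x)\,d\mu_z(x)-\mathbb Ef(\xi'+\Delta z)\Big|\le4\eta\sum_{j=1}^k\frac{(4p)^jb_j}{j!}+\frac{C^kb_{k+1}}{\eta\,(k+1)!}. \tag{6}$$
This holds for all $z\in\mathcal Z$, all integrable $\xi'$ jointly distributed with $\Delta$, and all smooth $f$ whose derivatives of order $j$ along unit vectors are bounded by $b_j$.

*Proof.* Let $o$ be uniform on the unit sphere of $\mathbb R^p$ and independent of the plant, and put $\theta:=\Delta^\top o$. For $u\in\mathcal Z^j$ and independent uniform signs $\tau_l$, let $z_\tau:=j^{-1}\sum_l\tau_lu_l\in\mathcal Z$. Expanding the tensor power gives the polarization identity
$$\frac{j^j}{j!}\,\mathbb E_\tau\big[\tau_1\cdots\tau_j\,z_\tau^{\otimes i}\big]=\begin{cases}0,&i<j,\\ \mathrm{Sym}(u),&i=j,\end{cases} \tag{7}$$
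where $\mathrm{Sym}(u)$ is the symmetrization of $u_1\otimes\dots\otimes u_j$.

*Queries.* Apply $z_\tau$ to a fresh plant and observe its residual $\hat\xi$. Since $o^\top\hat\xi=o^\top\xi+\theta^\top z_\tau$, identity (7) shows that $\frac{j^j}{j!}\tau_1\cdots\tau_j(o^\top\hat\xi)^j$ is unbiased for $\mathbb E\phi_u$. For $j\le2k$, its second moment is at most $e^{4k}V$. Every query in Lemma 6 has this form, with $u$ a concatenation of two tuples.

Average over $\lceil2kM_*^2e^{4k}V/(\alpha\zeta^2)\rceil$ plants per query. By Chebyshev's inequality and a union bound, all answers are accurate with probability at least $1-\alpha/2$. Cap the lists at length $3/\eta^2$, so that the stated budget holds even if an answer is inaccurate.

*Weights.* On $k+1$ equispaced points of $[-1,1]$, Lagrange interpolation gives signed measures $\lambda_j$ with $\int t^i\,d\lambda_j=\mathbf 1\{i=j\}$ for $0\le i\le k$. Their total variation is at most $(2k)^k/k!\le(2e)^k$. For $s\in\mathcal U_j$, with $z_\tau$ formed from $s$, define
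$$\nu_s:=\frac{j^j}{j!}\,\mathbb E_\tau\Big[\tau_1\cdots\tau_j\int\delta_{tz_\tau}\,d\lambda_j(t)\Big],\qquad \mu_z:=\delta_0+\sum_{j=1}^k\sum_{s\in\mathcal U_j}a_s(z,\dots,z)\,\nu_s .$$
Let $\mathcal X$ consist of 0 and the supports of all $\nu_s$. The size and variation bounds follow from $|\mathcal U_j|\le3/\eta^2$ and $\|a\|\le\Lambda$. By (7), $\mu_z$ has mass 1, and its $j$th moment tensor is $\sum_{s\in\mathcal U_j}a_s\mathrm{Sym}(s)$ for $1\le j\le k$.

*Bias.* Put $Y_j:=\int(\Delta x)^{\otimes j}d\mu_z(x)-(\Delta z)^{\otimes j}$. By (4),
$$\mathbb E\langle Y_j,o^{\otimes j}\rangle^2\le\eta_j^2 .$$
For a fixed symmetric tensor $Y$ and a standard Gaussian $g\in\mathbb R^p$, the top Hermite component of $\langle Y,g^{\otimes j}\rangle$ has second moment $j!\|Y\|_F^2$. Also $\mathbb E\|g\|^{2j}\le(2p)^jj!$. Separating the length and direction of $g$ therefore gives $\mathbb E\|Y_j\|_F^2\le(2p)^j\eta_j^2$.

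Expand $f$ around $\xi'$. Since $\|D^jf\|_F\le p^{j/2}b_j$, the term of order $j$ contributes at most $4\eta(4p)^jb_j/j!$. The remainder is at most $b_{k+1}/(k+1)!$ at every point of $\mathcal Z$. This proves (6). ∎

**Theorem 8.** Under Assumptions 1 and 3, if $N\ge d^7$, then
$$\varepsilon_{\rm seq}\le C\gamma\,\frac{\log(2\sigma/\gamma)}{\log N}.$$

*Proof.* Apply Lemma 7 with $\eta=e^{-2k}$ and $V=(2\sigma)^{4k}$. For $f\in\mathcal F_\Omega$ we have $b_j=\Omega^{j-1}$, so (6) is at most $Ce^{4p\Omega-2k}+(C\Omega/k)^k$. For $\Omega=ck$ with $c$ small, this is at most $Ce^{-k}$.

At each $x\in\mathcal X$, test $M$ fresh plants and let $\hat R_x$ be the empirical law of their residuals. Put $S_z:=\int\hat R_x\,d\mu_z(x)$. Then
$$\sup_{z\in\mathcal Z}|S_z-R_z|_\Omega\le Ce^{-k}+C^k\max_{x\in\mathcal X}|\hat R_x-R_x|_\Omega .$$
By Lemma 4(ii), the maximum has second moment at most $C^k\sigma^{p+2}/M$. Thus $M=\lceil(2\sigma)^{Ck}\rceil$ makes the last term at most $1/k$ with probability at least $1-\alpha/2$.

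Lemma 4(iii) now gives the radius $C/k$, using at most $d^6(2\sigma)^{C_2k}$ plants. Take $k=\lfloor\ell/(7C_2\log(2\sigma))\rfloor$. If this is zero, the claim follows from Theorem 5. ∎

Neither upper bound uses the structure of $L$. Both apply when $y$ is replaced by any $p$ linear outputs of a longer or higher-dimensional trajectory, with constants depending only on $p$ and $\alpha$.

### C. Lower bounds

We use the dual form of Bernstein's theorem on polynomial approximation of $|x|$.

**Lemma 9** (see [13]). There is an absolute $c_0>0$ such that, for every $k\ge1$, two probability measures $\pi_0,\pi_1$ on $[-1,1]$ have equal moments up to order $k$ and satisfy $\int|x|\,d(\pi_1-\pi_0)\ge c_0/k$.

**Theorem 10.** Under Assumptions 1 and 3,
$$\varepsilon_{\rm seq}\ge\frac{c\gamma}{\ell},\qquad\varepsilon_{\rm bat}\ge c\gamma\min\Big\{1,\frac{\log(ed/\ell)}\ell\Big\}.$$
For $\hat L=0$, these bounds hold even for state-space fleets with i.i.d. disturbances that have a known law and are independent of the plant.

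*Proof.* Subtracting $\hat Lz$, we may assume $\hat L=0$. It suffices to find two fleets whose data laws have TV distance below $1/2$ and whose trajectory laws are far apart at one decision. Since $\alpha\le1/4$, any attained radius is at least half of that separation.

Take $A=0$, $B=\mathbf e_1\theta^\top$ with $\|\theta\|\le1$, and i.i.d. disturbances along $\mathbf e_1$ with density $q$. A trajectory then reveals the $T$ numbers $\theta^\top u_t+w_t$. Since $d\ge\ell$ is large, $m\ge d/(2T)$.

*Sequential designs.* Put $D=\lceil\ell/(2T)\rceil\le m$ and $\omega=\frac\pi2e^{8T}D$. Let $\mathcal C=[-D^{-1/2},D^{-1/2}]^D$, embedded in $\mathbb R^m$, and let $\chi$ be the characteristic function of the uniform law on $\mathcal C$. For $v$ uniform on $\mathcal C$ and any $x$, Plancherel's theorem gives
$$\mathbb E_v|\chi(x+\omega v)|^2\le\frac{(2\pi/\omega)^D}{\mathrm{vol}(\mathcal C)^2}=\Big(\frac{\pi D}{2\omega}\Big)^D\le N^{-4}. \tag{8}$$

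Let $q$ be uniform on $[-1/(16\omega),1/(16\omega)]$. In the reference fleet, $\theta$ is uniform on $\mathcal C$. In fleet $v$, its relative density is $1+\sin(\omega v^\top\theta)$.

For any inputs, the two trajectory densities are supported in $[-2,2]^T$. Their difference has the Fourier transform
$$\frac1{2\mathrm i}\Big[\chi\Big(\sum_ts_tu_t+\omega v\Big)-\chi\Big(\sum_ts_tu_t-\omega v\Big)\Big]\prod_t\hat q(s_t).$$
By (8), its squared $L^2$ norm has mean at most $(8\omega)^TN^{-4}$. Hence the TV distance $\Gamma_v(z)$ for one experiment satisfies $\mathbb E_v\Gamma_v(z)\le C\omega^{T/2}N^{-2}$ for every $z$.

Couple the two experiments until their first disagreement. The TV distance between the full data laws is at most $\sum_i\mathbb E_0\Gamma_v(z^i)$, where $\mathbb E_0$ refers to the reference fleet and does not involve $v$. Its mean over $v$ is at most $C\omega^{T/2}/N$, which tends to zero. By (8) with $2\omega$ in place of $\omega$, we can choose $v$ such that this distance is $o(1)$ and $|\chi(2\omega v)|\le1/2$.

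Consider the decision with $u_0=v$ and all other entries zero. Apply the 1-Lipschitz function $\sin(\omega x)/\omega$ to the first entry of $x_1$. The two expectations differ by at least
$$\frac{1-\chi(2\omega v)}{2\omega}-\frac2{16\omega}\ge\frac1{8\omega}\ge\frac c\ell .$$

*Batch designs.* If $d\le C_3\ell$ for a large constant $C_3$, the sequential bound suffices. Otherwise let $k=\lceil8\ell/\log(d/\ell)\rceil\le2\ell$.

We first construct a disturbance that is both small and smooth. Let $q_0$ be the density of the mean of $k+2$ independent uniform variables on $[-1,1]$. It is even and unimodal, and $\|q_0^{(j)}\|_{L^1}\le(k+2)^j$ for $j\le k$. Consider the density proportional to
$$q_0(x)\Big(\frac{\sin kx}{kx}\Big)^4 .$$
Its normalizing integral is at least $c/k$. Its first absolute moment is at most $C/k$, because reweighting by a nonincreasing function of $|x|$ cannot increase that moment. The $j$th derivative of the second factor is bounded by $(4k)^j$. Shrinking by a constant factor and using Leibniz's rule gives a density $q$ on $[-T^{-1/2},T^{-1/2}]$ with $\int|x|q\le c_0/(4k)$ and
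$$\|q^{(j)}\|_{L^1}\le Ck\,(Ck)^j,\qquad 0\le j\le k. \tag{9}$$

For a unit vector $v$, let $\theta=\Theta v$, with $\Theta\sim\pi_0$ or $\Theta\sim\pi_1$ from Lemma 9. Put $h=(v^\top u_t)_{t<T}$. The trajectory density is the mean of $q^{\otimes T}(x-\Theta h)$. In its Taylor expansion in $\Theta$, the terms of order below $k$ agree for the two fleets. By (9), the TV distance for one experiment is at most
$$\frac{\|(h^\top\nabla)^kq^{\otimes T}\|_{L^1}}{k!}\le(C\|h\|_1)^k .$$
For $v$ uniform on the sphere, $\mathbb E_v\|h\|_1^k\le(Ck/d)^{k/2}$. A batch design does not depend on the fleet, so for some $v$ the full data laws satisfy
$$\mathrm{TV}\le N(Ck/d)^{k/2}. \tag{10}$$
For large $C_3$ we have $Ck/d\le(\ell/d)^{1/2}$, and (10) is at most $1/N$.

At the decision $u_0=v$, the first entry of $x_1$ is $\Theta+w_0$. Its expected absolute value differs by at least $c_0/(2k)$ between the fleets. This proves the claim. ∎

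Theorems 5 and 10 determine $\varepsilon_{\rm bat}$ up to constants. Theorems 8 and 10 do the same for $\varepsilon_{\rm seq}$ when $N\ge d^7$ and $\sigma/\gamma$ is bounded.

The batch lower bound already applies to estimating the expected absolute value of one state, so it is not caused by the use of Wasserstein balls. Both lower bounds also constrain radii computed from data, such as the leave-one-out radius of [1]. If such a radius has coverage $1-\alpha$ over the class, then for the fleets and decision constructed above it is at least half the separation with probability at least $1-2\alpha-o(1)$.

## IV. Example: Gaussian disturbances

The simulations in [1] use Gaussian disturbances. We now replace Assumption 3 by the following condition: given the plant, $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma$ may depend on the plant and
$$s_0^2\gamma^2I\preceq\Sigma\preceq s_1^2\gamma^2I \tag{11}$$
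for known $0<s_0\le s_1$. This covers i.i.d. nondegenerate Gaussian $w_t$ and uniformly bounded $A$. Constants may now also depend on $s_0$ and $s_1$.

**Theorem 11.** Under Assumption 1 and (11):

(i) If $N\ge d^7$, then $\varepsilon_{\rm seq}\le C\gamma N^{-c}$.

(ii) For each $b>0$ there are $c_b>0$ and $d_b$ such that $\varepsilon_{\rm bat}\ge c_b\gamma$ whenever $d\ge d_b$ and $N\le d^b$.

*Proof.* (i) Jointly with $\Delta$, we may write $\xi=\xi'+s_0g$ in law, where $g$ is an independent standard Gaussian. For 1-Lipschitz $f_0$, put $f(x):=\mathbb Ef_0(x+s_0g)$. Then $\int f_0\,dR_z=\mathbb Ef(\xi'+\Delta z)$. Placing one derivative on $f_0$ and the others on the Gaussian density gives $b_j\le C^j\sqrt{j!}$.

Apply Lemma 7 with $k\ge2$, $V=(Ck)^{2k}$ and $\eta=(k!)^{-1/4}$. The bound (6) is at most
$$C\eta+\frac{C^k}{\eta\sqrt{k!}}\le C^k\eta .$$

Form $S_z$ as in Theorem 8. For a law on $\mathbb R^p$ with bounded third moment, [20, Theorem 1] implies that the empirical law of $M$ samples has expected $d_W$ error at most $CM^{-1/(p+2)}$. The sampling error of $S_z$, uniformly over $z$ and 1-Lipschitz test functions, therefore has mean at most $C^k\eta^{-3}M^{-1/(p+2)}$. With $M=\lceil k^{Ck}\rceil$, it is at most $\eta$ with probability at least $1-\alpha/2$.

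Choose as center a probability measure whose dual Lipschitz distance to $S_z$ is within $\eta$ of the infimum. This attains the radius $C^k(k!)^{-1/4}$ with at most $d^6k^{C_4k}$ plants. The largest $k$ with $k^{C_4k}\le N^{1/7}$ satisfies $k\log k\ge c\ell$, which proves (i).

(ii) Use the batch construction of Theorem 10 with $w_t\sim\mathcal N(0,s_0^2I)$ and $k=\lceil2b\rceil+2$. The Gaussian density satisfies (9). Let $\Theta$ be the mean of $k$ independent uniform signs, conditioned on their product being $+1$ in one fleet and $-1$ in the other. The moments of order below $k$ agree, so (10) holds and tends to zero as $d\to\infty$.

At frequency 1, the two characteristic functions of $\Theta$ differ by $2(\mathrm i\sin(1/k))^k$. At the decision $u_0=v$, the trajectory laws are therefore at Wasserstein distance at least $2e^{-s_0^2/2}\sin^k(1/k)$, which does not depend on $d$ or $N$. ∎

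## V. Conclusions

We determined how far the model term of residual-based DRMPC can be reduced when each trajectory comes from a different plant. For bounded disturbances comparable to the plant variability and $d^7\le N\le e^d$, the bounds match up to constants for both batch and sequential experiments. For Gaussian disturbances satisfying (11), sequential experiments attain a polynomial rate at sample sizes where every batch experiment leaves a radius of constant order.

The constants depend on the state dimension and the horizon, and the exponents 7 and $c$ have not been optimized. The search in (5) is not known to be efficient. Our centers also have decision-dependent weights, so the convex reformulation of [1] does not carry over directly. Tractable versions and closed-loop guarantees remain open.

## References

[1] F. Micheli, T. Summers, and J. Lygeros, "Data-driven distributionally robust MPC for systems with uncertain dynamics," *IEEE CDC*, 2022, arXiv:2209.08869.

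[2] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric," *Math. Program.*, vol. 171, 2018.

[3] F. Micheli, A. Tsiamis, and J. Lygeros, "Data-driven distributionally robust system level synthesis," arXiv:2405.18142, 2024.

[4] M. Urkmez and S. Heshmati-Alamdari, "Distributionally robust data-driven predictive control for stochastic LTI systems," arXiv:2605.07589, 2026.

[5] Q. Zhu, X. Yu, and G. Bayraksan, "Residuals-based contextual distributionally robust optimization with decision-dependent uncertainty," arXiv:2406.20004, 2024.

[6] A. von Rohr, D. Likhachev, and S. Trimpe, "Robust direct data-driven control for probabilistic systems," arXiv:2306.16973, 2023.

[7] R. Beran and P. Hall, "Estimating coefficient distributions in random coefficient regressions," *Ann. Statist.*, vol. 20, 1992.

[8] R. Beran, "Prediction in random coefficient regression," *J. Statist. Plann. Inference*, vol. 43, 1995.

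[9] C. Gaillac and E. Gautier, "Adaptive estimation in the linear random coefficients model when regressors have limited variation," *Bernoulli*, vol. 28, 2022.

[10] K. Lim, T. Ye, and F. Han, "A sliced Wasserstein and diffusion approach to random coefficient models," preprint, 2025.

[11] C. Bénézet, Z. Cheng, and S. Jaimungal, "Learning conditional distributions on continuous spaces," preprint, 2024.

[12] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[14] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[15] A. Liu and J. Li, "Clustering mixtures with almost optimal separation in polynomial time," *STOC*, 2022.

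[16] I. Diakonikolas and D. M. Kane, "Implicit high-order moment tensor estimation and learning latent variable models," preprint, 2024.

[17] A. Bakshi et al., "Learning the closest product state," *STOC*, 2025.

[18] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[19] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Agnostically learning multi-index models with queries," *FOCS*, 2024.

[20] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probab. Theory Related Fields*, vol. 162, 2015.
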